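\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}

\title{\bf\Large Exact Proximal L-BFGS Steps in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose a finite algorithm for the subproblem of proximal limited-memory quasi-Newton methods. The subproblem is to minimize a separable piecewise linear-quadratic regularizer plus a strongly convex quadratic on $\R^d$, whose Hessian is a multiple of the identity plus a possibly indefinite matrix of rank $r$. The algorithm is deterministic and returns the exact minimizer after $O(r^4d\log(d\kappa))$ arithmetic operations, where $\kappa$ is a condition number of the Hessian. The count does not depend on the linear term, the parameters of the regularizer, a tolerance, or a nondegeneracy margin. Earlier bounds with this independence are confined to rank one, or are exponential in the rank, or are at least quadratic in $d$. For piecewise smooth proximal maps, the algorithm gives quadratic convergence in a region that does not shrink near degeneracy. We also show that the semismooth Newton solver of Song, Wang, Yuan and Yue can need $\Omega(d)$ iterations with memory two. Finally, we show that a strongly polynomial algorithm for the subproblem would give one for linear programming.
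\end{abstract}

\section{Introduction}
We consider the following nonsmooth convex optimization problem:
\begin{equation}\label{eq:sub}
\min_{x\in\R^d}\; g^\top x+\frac12x^\top Bx+\theta(x),\qquad B=\sigma I+UGU^\top\succ0,
\end{equation}
where $\sigma>0$, $U\in\R^{d\times r}$, $G\in\R^{r\times r}$ is symmetric, and $\theta$ is convex, proper and lower semicontinuous. We are mainly interested in separable $\theta$, such as the $\ell_1$ norm, the elastic net penalty and the indicator function of a box.

A proximal quasi-Newton method \cite{LSS} for minimizing $f+h$ solves one problem of this form per iteration, with $\theta$ a multiple of $h$. If $B$ is an L-BFGS matrix with memory $m$, its compact representation \cite{BNS} has $r=2m$ and an indefinite $G$. When $\theta=0$, the two-loop recursion solves \eqref{eq:sub} exactly in $O(md)$ operations, whatever the data. We ask whether a comparable guarantee survives the nonsmooth term.

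The question is most pressing for stochastic methods, which have no expensive full gradient to absorb the cost of an inner solver. Song, Wang, Yuan and Yue \cite{SWYY} prove linear convergence of a single-loop stochastic proximal L-BFGS method, and their proof takes every subproblem to be solved exactly.

\subsection{Iterative methods}
Accelerated proximal gradient methods solve \eqref{eq:sub} at a rate governed by the square root of the condition number of $B$. The standard bounds on this number are exponential in $m$ \cite{ZHT}. Interior-point methods exploiting the structure of $B$ were studied in \cite{FG}. Becker, Fadili and Ochs \cite{BFO} reduce the problem to low-dimensional root finding. Recent implementations find the root approximately, by a semismooth Newton (SSN) method \cite{RJBC} or, for a metric with a diagonal-plus-rank-one factor, by a bilevel search \cite{LY}.

The solver in \cite{SWYY} is an SSN method for a smooth dual problem. It costs $O(\iota m^2d)$ operations, where $\iota$ is the number of Newton iterations. In the reported experiments $\iota$ is about eight on average, but no bound on it is proved.

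\subsection{Finite methods}
For $r=1$, Becker and Fadili \cite{BF} solve \eqref{eq:sub} exactly in $O(d\log d)$ operations by sorting breakpoints. Megiddo and Tamir \cite{MT} solve separable convex quadratic programs with a fixed number of linear constraints in $O(d)$ operations, which corresponds to the case $G\succeq0$. They use multidimensional search \cite{Meg}, and the hidden constant is at least exponential in $r$. For linear programming, Clarkson's sampling method \cite{Cla} removes such constants from the leading term. It needs a solution that is determined by a few constraints, whereas the solution of \eqref{eq:sub} may depend on all $d$ coordinates.

Granot and Skorin-Kapov \cite{GS} extended the method of Tardos \cite{Tar} to strictly convex quadratic programs, with an operation count independent of the linear term. That approach solves a sequence of full-size problems, each of which may settle only one constraint, so its bound is at least quadratic in $d$. One can also run an iterative method to high precision and then round. The count then depends on the bit length of all the data.

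\subsection{Our contributions}
Our main result, Theorem \ref{thm:main}, is that \eqref{eq:sub} can be solved exactly in
\[
O\big(r^4d\log(d\kappa)\big)
\]
operations when $\theta$ is separable and piecewise linear-quadratic. Here $\kappa$ satisfies $\kappa^{-1}\sigma I\preceq B\preceq\kappa\sigma I$. To our knowledge, this is the first exact method whose cost is nearly linear in $d$, polynomial in $r$, and independent of $g$ and of the parameters of $\theta$. If the sampled Hessians lie between $\mu I$ and $LI$, as in \cite{SWYY}, every subproblem costs $O(m^4d\log d+m^5d\log(2L/\mu))$ operations.

The difficulty is that the distances from the solution to the breakpoints can lie on $d$ widely separated scales. The breakpoints may then become visible one at a time, and we cannot afford a pass over the coordinates for each. We therefore work with small sets of breakpoints, called layers, each of which controls all the breakpoints not yet examined. We double the number of layers until the neglected breakpoints cease to matter. At that moment a constant fraction of the layers each contain a breakpoint that can be settled for good. These breakpoints pay for the work.

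Three further results complete the picture.
\begin{itemize}
\item For fixed $r$, both logarithms can be removed. For growing $r$, a strongly polynomial algorithm would give one for linear programming (Section \ref{sec:kappa}).
\item For piecewise smooth proximal maps, the cost of accuracy $\epsilon$ grows like $\log\log(1/\epsilon)$, with no strict complementarity assumption (Section \ref{sec:gen}).
\item The number $\iota$ in \cite{SWYY} can be of order $d$, even for constant accuracy (Section \ref{sec:ssn}).
\end{itemize}
These are results in the real-number model. We do not analyze rounding errors or report experiments.

\subsection{Organization}
Section \ref{sec:pre} reduces \eqref{eq:sub} to an equation in $\R^r$. Section \ref{sec:alg} describes the algorithm, and Section \ref{sec:ana} analyzes it. Section \ref{sec:ssn} gives the lower bound for the SSN solver, and Section \ref{sec:con} concludes.

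\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $t_+=\max\{t,0\}$, and $[d]=\{1,\dots,d\}$. An operation is one of $+,-,\times,\div$, a comparison, or a square root.

Let the columns of $W$ be an orthonormal basis of the range of $U$. Discarding the trivial case $U=0$ and decreasing $r$ if necessary, we have $W\in\R^{d\times r}$ with $1\le r\le d$. Define
\[
K=\frac1\sigma W^\top BW,\quad C=(K-I)(K+I)^{-1},\quad V=2WC,\quad u=-\frac g\sigma,\quad p=\prox_{\theta/\sigma}.
\]
Then $B/\sigma=I+W(K-I)W^\top$, and these matrices cost $O(r^2d)$ operations. We fix $\kappa\ge2$ with $\kappa^{-1}\sigma I\preceq B\preceq\kappa\sigma I$. The algorithm need not be given such a number: $\tr K+\tr K^{-1}$ is a valid choice, and it is within a factor $2r$ of the best one.

Call $\pi:\R^d\to\R^d$ \emph{admissible} if $2\pi-\mathrm{id}$ is nonexpansive. Every proximal map is admissible. So is every map that acts on each coordinate by a nondecreasing $1$-Lipschitz function. For admissible $\pi$, let
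\begin{equation}\label{eq:T}
T^\pi(z)=(I-C)z-W^\top\pi(u-Vz),\qquad z\in\R^r.
\end{equation}
The next lemma is the Peaceman--Rachford contraction \cite{LM} restricted to the range of $W$. It treats both signs of the low-rank term at once.

\begin{lemma}\label{lem:red}
For admissible $\pi$, the map $\mathrm{id}-T^\pi$ is $(1-1/\kappa)$-Lipschitz. Hence $T^\pi$ is strongly monotone, has a unique zero, and satisfies
\begin{equation}\label{eq:eb}
\|z-z'\|\le\kappa\|T^\pi(z)-T^\pi(z')\|,\qquad\forall z,z'\in\R^r.
\end{equation}
If $z^*$ is the zero of $T^p$, then $x^*=p(u-Vz^*)$ solves \eqref{eq:sub}.
\end{lemma}
\begin{proof}
Since $W^\top V=2C$, we have
\[
z-T^\pi(z)=\tfrac12W^\top u+\tfrac12W^\top(2\pi-\mathrm{id})(u-Vz).
\]
This map is $\|C\|$-Lipschitz. The eigenvalues of $K$ lie in $[1/\kappa,\kappa]$, so $\|C\|\le\frac{\kappa-1}{\kappa+1}\le1-\frac1\kappa$. The claims about $T^\pi$ follow.

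The equation $T^p(z^*)=0$ says that $W^\top x^*=(I-C)z^*$. As $(K-I)(I-C)=2C$, we get $(B/\sigma-I)x^*=Vz^*$. Thus $x^*=p\big(x^*-(g+Bx^*)/\sigma\big)$, which is the optimality condition of \eqref{eq:sub}.
\end{proof}

Approximate zeros can be found by the ellipsoid method. Its use for fixed points of nonexpansive maps is known \cite{HKS}, and we include the short proof.

\begin{lemma}\label{lem:ell}
Let $\pi$ be admissible. Suppose that the zero $\zeta$ of $T=T^\pi$ is within distance $\rho$ of a known point, and let $0<\epsilon\le\rho$. Then a point $z$ with $\|T(z)\|\le\epsilon$ can be found in $O(r^2\log(4\rho/\epsilon))$ steps. Each step uses one evaluation of $T$ and $O(r^2)$ further operations.
\end{lemma}
\begin{proof}
Lemma \ref{lem:red} gives $\|z-\zeta-T(z)\|\le\|z-\zeta\|$, that is, $2T(z)^\top(z-\zeta)\ge\|T(z)\|^2$. If $\|T(z)\|>\epsilon$, the halfspace $\{y:T(z)^\top(y-z)\le0\}$ therefore contains the ball of radius $\epsilon/2$ about $\zeta$. Run the central-cut ellipsoid method with these cuts, starting from the ball of radius $2\rho$ about the known point. Every ellipsoid contains the small ball, and each cut multiplies the volume by at most $e^{-1/(2r+2)}$ \cite{GLS}. So there are at most $2r(r+1)\log(4\rho/\epsilon)$ cuts.
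\end{proof}

\section{Algorithm}\label{sec:alg}
In this section we present the exact method. We make the following assumption.

\begin{assumption}\label{ass}
The map $p$ acts coordinatewise by explicitly given piecewise linear functions $p_1,\dots,p_d$. Each has at most $q$ breakpoints, where $q\ge1$ is an absolute constant.
\end{assumption}

This holds if $\theta(x)=\sum_i\theta_i(x_i)$ and each $\theta_i$ is piecewise linear-quadratic with a bounded number of pieces. For the $\ell_1$ norm, the elastic net and boxes, $q=2$. The only other property of $p_i$ that we use is that it is continuous with slopes in $[0,1]$.

Put $N=qd$. Let $w_i^\top$ and $v_i^\top$ be the rows of $W$ and $V$, so that $\|w_i\|\le1$ and $\|v_i\|\le2$. Let $t_i(z)=u_i-v_i^\top z$. A breakpoint $j$ has a coordinate $i(j)$, a location $\tau_j$, and a slope jump $\beta_j\in[-1,1]$. For a set $R$ of breakpoints, define
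\[
\psi_j(z)=t_{i(j)}(z)-\tau_j,\qquad E_R(z)=\Big(\sum_{j\in R}\psi_j(z)^2\Big)^{1/2}.
\]
Each $\psi_j$ is affine and $2$-Lipschitz, and $E_R$ is $2\sqrt N$-Lipschitz. As in Tardos' method \cite{Tar}, we use approximate solutions to determine the signs of the numbers $\psi_j(z^*)$.

\subsection{Construction of the partial models}\label{sec:models}
For each coordinate we maintain bounds $l_i\le t_i(z^*)<h_i$, each of which is a breakpoint of $p_i$ or infinite. Initially $l_i=-\infty$ and $h_i=+\infty$. When the sign of $\psi_j(z^*)$ becomes known, we \emph{close} $j$ as follows, with $i=i(j)$. If $\psi_j(z^*)\ge0$, replace $l_i$ by $\max\{l_i,\tau_j\}$. Otherwise replace $h_i$ by $\min\{h_i,\tau_j\}$. A breakpoint is \emph{open} if $l_{i(j)}<\tau_j<h_{i(j)}$.

Let $\ell_i$ be the affine function that agrees with $p_i$ on the first piece to the right of $l_i$, and set
\[
\bar p_i(t)=\ell_i(t)+\sum_{j\text{ open},\ i(j)=i}\beta_j(t-\tau_j)_+.
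\]
The function $\bar p_i$ agrees with $p_i$ between $l_i$ and $h_i$. All slopes of $\ell_i$ and $\bar p_i$ are slopes of $p_i$.

For $\mathcal I\subset[d]$, let $T_{\mathcal I}$ be the map \eqref{eq:T} built from $\bar p_i$ for $i\in\mathcal I$ and from $\ell_i$ for $i\notin\mathcal I$. Then Lemma \ref{lem:red} applies to every $T_{\mathcal I}$, and $T_{[d]}(z^*)=0$. Moreover,
\begin{equation}\label{eq:TI}
T_{\mathcal I}(z)=T_\emptyset(z)-\sum_{j\text{ open},\ i(j)\in\mathcal I}\beta_j\,\psi_j(z)_+\,w_{i(j)}.
\end{equation}
We store the affine map $T_\emptyset$ as a matrix and a vector. Closing a breakpoint updates it in $O(r^2)$ operations, and one evaluation of $T_{\mathcal I}$ costs $O(r^2+r|\mathcal I|)$.

Suppose that $R$ contains every open breakpoint whose coordinate is outside $\mathcal I$. Then \eqref{eq:TI} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:neglect}
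\|T_{\mathcal J}(z)-T_{\mathcal I}(z)\|\le\sqrt N\,E_R(z),\qquad\forall\mathcal J\supset\mathcal I,\ z\in\R^r.
\end{equation}

\subsection{Construction of the layers}
Write $\psi_j(z)=a_j^\top(z,1)$ with $a_j\in\R^{r+1}$. We represent a set $R$ by a balanced binary tree whose leaves are all the breakpoints. Each node stores the number of members of $R$ below it and the sum of their matrices $a_ja_j^\top$. Building the tree costs $O(r^2N)$ operations, and an insertion or deletion costs $O(r^2\log(2N))$. The root gives $E_R(z)$ in $O(r^2)$ operations.

Storing one outer product per coordinate is also the basis of the implementation in \cite{SWYY}. Trees of their partial sums have been used for determinantal sampling \cite{GKMV}.

Put $\omega=(r+1)\sqrt N$. A \emph{layer} of $R$ is a subset $S\subset R$ with $|S|\le r+1$ such that
\begin{equation}\label{eq:layer}
E_R(z)\le\omega\max_{j\in S}|\psi_j(z)|,\qquad\forall z\in\R^r,
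\end{equation}
where an empty maximum is zero. The inequality holds at every $z$, and hence at the unknown point $z^*$. The existence of layers follows from known subset selection bounds, see \cite{AB}. We need to find one without reading all of $R$.

\begin{lemma}\label{lem:layer}
Given the tree of $R$, a layer of $R$ can be found in $O(r^4+r^3\log(2N))$ operations.
\end{lemma}
\begin{proof}
Let $n=|R|$. Factor the matrix at the root as $\sum_{j\in R}a_ja_j^\top=YY^\top$, where $Y$ has full column rank $\nu\le r+1$. If $\nu=0$, take $S=\emptyset$. Otherwise $a_j=Y\hat a_j$ for $j\in R$, where $\hat a_j=(Y^\top Y)^{-1}Y^\top a_j$ and $\sum_{j\in R}\hat a_j\hat a_j^\top=I_\nu$. With $\xi=Y^\top(z,1)$, we have $\psi_j(z)=\hat a_j^\top\xi$ and $E_R(z)=\|\xi\|$.

We select $\nu$ linearly independent vectors $\hat a_j$ one at a time. Suppose that $k<\nu$ have been selected and form the rows of $X_k$. Let $\phi_k=\tr\big((X_kX_k^\top)^{-1}\big)$, with $\phi_0=0$. For every $j\in R$, write $\hat a_j=X_k^\top b_j+e_j$ with $X_ke_j=0$. Since $\sum_j\hat a_j\hat a_j^\top=I_\nu$,
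\[
\sum_{j\in R}\|b_j\|^2=\phi_k,\qquad\sum_{j\in R}\|e_j\|^2=\nu-k.
\]
Therefore, with $c=(n+\phi_k)/(\nu-k)$, the numbers
\[
\Delta_j=1+\|b_j\|^2-c\|e_j\|^2,\qquad j\in R,
\]
sum to zero.

Each $\Delta_j$ has the form $1+a_j^\top Aa_j$, for one matrix $A$ computable in $O(r^3)$ operations. So their sum below any node costs $O(r^2)$. Descend from the root, always moving to a child that contains a member of $R$ and has a nonpositive sum. This ends at some $j\in R$ with $\Delta_j\le0$. In particular $e_j\ne0$, and we select this $j$. The block inversion formula gives
\[
\phi_{k+1}=\phi_k+\frac{1+\|b_j\|^2}{\|e_j\|^2}\le\phi_k+c,
\qquad\text{so}\qquad
n+\phi_{k+1}\le(n+\phi_k)\,\frac{\nu-k+1}{\nu-k}.
\]
The product telescopes, and $\phi_\nu\le n\nu$. The selected set $S$ then satisfies
\[
\|\xi\|^2\le\phi_\nu\|X_\nu\xi\|^2\le n\nu^2\max_{j\in S}\psi_j(z)^2,
\]
which implies \eqref{eq:layer}. Each of the $\nu$ selections costs $O(r^3+r^2\log(2N))$ operations.
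\end{proof}

\subsection{An exact method for (\ref{eq:sub})}
Set
\[
\Gamma=3\kappa^2N^{3/2},\qquad\delta=\frac1{20\Gamma^2\omega}.
\]
The method works in rounds. A round begins with a Newton-type step, namely the solution of $T_\emptyset(z)=0$. It continues in stages, which restore the nonlinearity of more and more coordinates. After stage $k$, the coordinates in $\mathcal I_k$ have been restored and the breakpoints in $R_k$ have not been examined. The quality of the current point $z_k$ is measured by the computable number
\begin{equation}\label{eq:rho}
\rho_k=\kappa\Big(\|T_{\mathcal I_k}(z_k)\|+\sqrt N\,E_{R_k}(z_k)\Big).
\end{equation}

\begin{algorithm}[ht]
\caption{An exact method for \eqref{eq:sub}}\label{alg}
\begin{algorithmic}
\Require $W,C,u,\kappa$ and the functions $p_1,\dots,p_d$.
\State Declare all breakpoints open. Build their tree and the map $T_\emptyset$.
\Loop\Comment{one round}
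\State Let $R_0$ be the set of open breakpoints, $\mathcal I_0=\emptyset$, and $z_0$ the zero of $T_\emptyset$.
\State Compute $\rho_0$ by \eqref{eq:rho}. If $\rho_0=0$, \Return $p(u-Vz_0)$.
\For{$k=1,2,\dots$}\Comment{one stage}
\State Set $R_k=R_{k-1}$. Repeat $2^{k-1}$ times: find a layer of $R_k$ and delete it from $R_k$.
\State Set $\mathcal I_k=\{i(j):j\in R_0\setminus R_k\}$.
\State Use Lemma \ref{lem:ell}, with center $z_{k-1}$ and radius $\rho_{k-1}$, to get $\|T_{\mathcal I_k}(z_k)\|\le\delta\rho_{k-1}$.
\State Compute $\rho_k$ and $D_k=\{j\in R_0\setminus R_k:|\psi_j(z_k)|>2\rho_k\}$.
\State If $|D_k|\ge2^{k-1}$, leave the \textbf{for} loop.
\EndFor
\State Close every $j\in D_k$ according to the sign of $\psi_j(z_k)$.
\State Update $T_\emptyset$, and update the tree so that it holds the open breakpoints.
\EndLoop
\end{algorithmic}
\end{algorithm}

The sets $R_k$ are successive states of one tree and are never copied.

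\section{Complexity analysis}\label{sec:ana}
We prove the main theorem in Section \ref{sec:main} and apply it to L-BFGS matrices in Section \ref{sec:lbfgs}. Section \ref{sec:kappa} discusses the dependence on $\kappa$, and Section \ref{sec:gen} treats piecewise smooth maps.

\subsection{Complexity of Algorithm \ref{alg}}\label{sec:main}
Fix a round at whose start the bounds $l_i,h_i$ are valid, and write $E_k^*=E_{R_k}(z^*)$. The first lemma shows that $\rho_k$ is a valid error bound, and that it is small when the neglected breakpoints are close to the solution.

\begin{lemma}\label{lem:cert}
For every $k\ge0$ reached in the round and every $\mathcal J\supset\mathcal I_k$, the zero of $T_{\mathcal J}$ is within distance $\rho_k$ of $z_k$. In particular, $\|z_k-z^*\|\le\rho_k$. Moreover,
\begin{equation}\label{eq:upper}
\rho_k\le\Gamma\big(\|T_{\mathcal I_k}(z_k)\|+E_k^*\big).
\end{equation}
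\end{lemma}
\begin{proof}
Every open breakpoint with coordinate outside $\mathcal I_k$ lies in $R_k$. So \eqref{eq:neglect} gives $\kappa\|T_{\mathcal J}(z_k)\|\le\rho_k$, and the first claim follows from \eqref{eq:eb}.

Put $\eta=\|T_{\mathcal I_k}(z_k)\|+\sqrt NE_k^*$. Since $T_{[d]}(z^*)=0$, inequality \eqref{eq:neglect} also gives $\|T_{\mathcal I_k}(z^*)\|\le\sqrt NE_k^*$. Applying \eqref{eq:eb} to $T_{\mathcal I_k}$, we obtain $\|z_k-z^*\|\le\kappa\eta$. As $E_{R_k}$ is $2\sqrt N$-Lipschitz,
\[
\rho_k\le\kappa\big(\eta+2N\|z_k-z^*\|\big)\le\kappa(1+2N\kappa)\eta\le3\kappa^2N\eta,
\]
which implies \eqref{eq:upper}.
\end{proof}

The next lemma is the key step. At each stage, either the error remains comparable to the neglected terms, or many breakpoints can be closed.

\begin{lemma}\label{lem:progress}
Whenever a stage $k\ge1$ begins,
\begin{equation}\label{eq:inv}
0<\rho_{k-1}\le2\Gamma E_{k-1}^*\qquad\text{and}\qquad2^{k-1}\le N.
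\end{equation}
In particular, the round ends after finitely many stages.
\end{lemma}
\begin{proof}
Stage $1$ begins only if $\rho_0>0$. Since $T_\emptyset(z_0)=0$, inequality \eqref{eq:upper} gives $\rho_0\le\Gamma E_0^*$.

Now suppose that the first part of \eqref{eq:inv} holds when stage $k$ begins. The earlier stages removed $2^{k-1}-1$ layers. Together with the first layer of stage $k$, these are $2^{k-1}$ disjoint sets, and each is a layer of a superset of $R_{k-1}$. By \eqref{eq:layer}, each contains a breakpoint $j$ with
\begin{equation}\label{eq:far}
|\psi_j(z^*)|\ge E_{k-1}^*/\omega>0.
\end{equation}
This proves $2^{k-1}\le N$. The call to Lemma \ref{lem:ell} in stage $k$ is legitimate by Lemma \ref{lem:cert}, and \eqref{eq:upper} gives $\rho_k\le\Gamma(\delta\rho_{k-1}+E_k^*)$. There are two cases.

If $E_k^*<\delta\rho_{k-1}$, then
\[
\rho_k\le2\Gamma\delta\rho_{k-1}\le4\Gamma^2\delta E_{k-1}^*=\frac{E_{k-1}^*}{5\omega}.
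\]
Each of the $2^{k-1}$ breakpoints in \eqref{eq:far} then satisfies
\[
|\psi_j(z_k)|\ge|\psi_j(z^*)|-2\rho_k\ge\frac{3E_{k-1}^*}{5\omega}>2\rho_k.
\]
Hence $|D_k|\ge2^{k-1}$, and the round ends.

If $E_k^*\ge\delta\rho_{k-1}$, then $E_k^*>0$ and $\rho_k\le2\Gamma E_k^*$. Also $\rho_k>0$, since $\rho_k=0$ would force $z_k=z^*$ and $E_{R_k}(z_k)=0$. So the first part of \eqref{eq:inv} holds if stage $k+1$ begins.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. Then Algorithm \ref{alg} finds the zero $z^*$ of $T^p$, and hence the exact minimizer of \eqref{eq:sub}, using
\[
O\big(r^4d\log(d\kappa)\big)
\]
operations and $O(r^2d)$ storage.
\end{theorem}
\begin{proof}
For $j\in D_k$, Lemma \ref{lem:cert} gives $|\psi_j(z_k)-\psi_j(z^*)|\le2\rho_k<|\psi_j(z_k)|$. So every breakpoint is closed with the correct sign, and the bounds $l_i,h_i$ stay valid. By Lemma \ref{lem:progress}, every round that does not return closes at least one open breakpoint. If none is open, then $\rho_0=0$. Thus the algorithm returns, and at that moment $z_0=z^*$ by Lemma \ref{lem:cert}.

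To count operations, note that $r\le d$ implies $\log(1/\delta)=O(\log(d\kappa))$. In stage $k$, finding and deleting the layers costs $O\big(2^k(r^4+r^3\log(2N))\big)$. Since $|\mathcal I_k|\le2^k(r+1)$, one evaluation of $T_{\mathcal I_k}$ costs $O(2^kr^2)$. Lemma \ref{lem:ell} makes $O(r^2\log(d\kappa))$ evaluations. So stage $k$ costs $O(2^kr^4\log(d\kappa))$.

Consider a round that ends at stage $k$. Its linear system costs $O(r^3)$. Its final updates involve only breakpoints with coordinates in $\mathcal I_k$, and cost $O(2^kr^3\log(2N))$. Summing a geometric series, the whole round costs $O(2^kr^4\log(d\kappa))$.

This round closes at least $2^{k-1}$ open breakpoints, and no breakpoint is ever reopened. The numbers $2^{k-1}$, over all rounds, therefore sum to at most $N=qd$. The initialization and the returning round cost $O(r^2d)$, and the tree dominates the storage.
\end{proof}

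No nondegeneracy is used. If $\psi_j(z^*)=0$, then $j$ stays open to the end and does not prevent $\rho_0$ from vanishing.

\subsection{The L-BFGS subproblem}\label{sec:lbfgs}
Let $B$ be the L-BFGS matrix built from pairs $(s_1,y_1),\dots,(s_m,y_m)$, with the usual scaling $\sigma=y_m^\top y_m/y_m^\top s_m$. Suppose that $y_j=A_js_j$ for symmetric matrices with $\mu I\preceq A_j\preceq LI$. This holds for the sampled Hessian-vector products of \cite{SWYY}, and for gradient differences of a smooth strongly convex function.

\begin{corollary}\label{cor:lbfgs}
In this setting, under Assumption \ref{ass}, problem \eqref{eq:sub} can be solved exactly in
\[
O\big(m^4d\log d+m^5d\log(2L/\mu)\big)
\]
operations.
\end{corollary}
\begin{proof}
Enlarging $L$ if necessary, assume that $\chi=L/\mu\ge2$. By \cite[Lemma 4]{ZHT},
\[
\frac1{(m+1)L}I\preceq B^{-1}\preceq\frac{\chi^{m+1}}{\mu(\chi-1)}I.
\]
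Since $\mu\le\sigma\le L$, we may take $\kappa=(m+1)\chi^{m+2}$ and $r\le2m$ in Theorem \ref{thm:main}.
\end{proof}

The exact iteration analyzed in \cite{SWYY} can thus be carried out at a cost fixed in advance by $d$, $m$ and $L/\mu$, for every realization of the random samples.

\begin{remark}
Theorem \ref{thm:main} also applies outside quasi-Newton methods. Elastic net regression with $r$ observations and $d$ features has the form \eqref{eq:sub}. So do the duals of ridge-regularized Huber regression and squared-hinge classification with $r$ features and $d$ samples.
\end{remark}

\subsection{The role of the condition number}\label{sec:kappa}
For fixed memory, both logarithms can be removed. The argument is that of Megiddo and Tamir \cite{MT}. The only addition is that Lemma \ref{lem:red} lets it handle an indefinite $G$.

We use Megiddo's search theorem \cite{Meg}. For each $k$ there are constants $A_k$ and $\gamma_k>0$ with the following property. Suppose we are given $n$ affine functions on $\R^k$ and an oracle for the sign of any affine function at an unknown point. Then $A_k$ oracle calls and $O_k(n)$ operations determine the signs at that point of at least $\gamma_kn$ of the given functions.

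\begin{proposition}
Under Assumption \ref{ass}, problem \eqref{eq:sub} can be solved exactly in $c(r)d$ operations, where $c(r)$ depends only on $r$.
\end{proposition}
\begin{proof}
Let $T=T^\pi$, where $\pi$ is admissible, coordinatewise and piecewise linear with $n$ breakpoints in total. Store $T$ as in \eqref{eq:TI}. By strong monotonicity, every affine subspace $Z$ contains a unique point $z_Z$ at which $T$ is orthogonal to the directions of $Z$. We show by induction on $k=\dim Z$ that $z_Z$ can be found in $O_r(n+1)$ operations. The case $k=0$ is trivial, and for $n=0$ we solve a linear system.

Let $\psi$ be affine and nonconstant on $Z$, and let $Z'=Z\cap\{\psi=0\}$. Compute $y=z_{Z'}$ by induction. Along $Z$, the vector $T(y)$ agrees with $\lambda\nabla\psi$ for some $\lambda\in\R$. Hence
\[
-\lambda\psi(z_Z)=\big(T(y)-T(z_Z)\big)^\top(y-z_Z).
\]
The right side is positive unless $y=z_Z$, in which case $\lambda=\psi(z_Z)=0$. So $\psi(z_Z)$ has the sign of $-\lambda$, and we have a sign oracle costing $O_r(n+1)$.

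Apply the search theorem to the functions $\psi_j$. Close the breakpoints whose signs are found, and pass to the functions $\bar p_i$ of Section \ref{sec:models}. This preserves admissibility and the point $z_Z$, and leaves at most $(1-\gamma_k)n$ breakpoints. Repeating gives a geometric sum of costs. Finally, take $Z=\R^r$.
\end{proof}

The constant $c(r)$ obtained this way is at least exponential. Keeping a polynomial dependence on the memory while removing $\kappa$ is at least as hard as Smale's ninth problem.

\begin{proposition}\label{prop:lp}
Suppose that \eqref{eq:sub} has a strongly polynomial algorithm when $B$ is an L-BFGS matrix of arbitrary memory and $\theta$ is the indicator function of the nonnegative orthant. Then linear programming has a strongly polynomial algorithm.
\end{proposition}
\begin{proof}
By \cite{DHR}, linear programming reduces in strongly polynomial time to finding the point of minimum norm in a simplex. Let the $d$ columns of $P$ be its affinely independent vertices, and consider
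\[
\min_{x\ge0}\ \|Px\|^2+(\mathbf 1^\top x-1)^2.
\]
Write $x=t\xi$ with $\xi\ge0$ and $\mathbf 1^\top\xi=1$. The minimum over $t\ge0$ is $\|P\xi\|^2/(1+\|P\xi\|^2)$, attained at a positive $t$. So normalizing the minimizer gives the weights of the minimum-norm point.

The problem has the form \eqref{eq:sub} with $B=P^\top P+\mathbf 1\mathbf 1^\top\succ0$ and $g=-\mathbf 1$. Gaussian elimination gives a $B$-conjugate basis $s_1,\dots,s_d$. By conjugacy, BFGS updates with the pairs $(s_j,Bs_j)$ preserve all earlier secant equations. Hence $B$ is the L-BFGS matrix of these pairs.
\end{proof}

\subsection{Generalization to piecewise smooth proximal maps}\label{sec:gen}
The usual local analysis of SSN methods needs a neighborhood that shrinks as a breakpoint approaches the solution. Newton methods based on piecewise linear models avoid this restriction \cite{Rob,Gri}, but they must solve a piecewise linear equation at each step. Theorem \ref{thm:main} bounds the cost of that step.

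\begin{theorem}
Suppose that $p$ acts coordinatewise. Suppose also that each $p_i$ has at most $q$ known breakpoints, and that $p_i'$ is $M$-Lipschitz on each piece, where $M>0$. Let values and one-sided derivatives of $p_i$ cost $O(1)$ operations. Then, for every $k\ge0$, a point $x$ with $\|x-x^*\|\le2^{-2^k}/M$ can be computed in
\[
O\Big(r^3d\log\big(2+\kappa M\|p(u)\|\big)+k\,r^4d\log(d\kappa)\Big)
\]
operations.
\end{theorem}
\begin{proof}
Given $z$, define a continuous piecewise linear function $\pi_i$ with the same breakpoints as $p_i$ and the same value at $t_i(z)$. On each piece, its slope is the derivative of $p_i$ on that piece at the point nearest to $t_i(z)$. Then $\pi$ is admissible, and $|\pi_i'(t)-p_i'(t)|\le M|t-t_i(z)|$ away from the breakpoints. Integration gives $|\pi_i(t)-p_i(t)|\le\frac M2|t-t_i(z)|^2$. Therefore
\[
\|T^\pi(z^*)\|=\|T^\pi(z^*)-T^p(z^*)\|\le\frac M2\|V(z-z^*)\|^2\le2M\|z-z^*\|^2.
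\]
Compute the zero $z^+$ of $T^\pi$ by Theorem \ref{thm:main}. By \eqref{eq:eb},
\[
2\kappa M\|z^+-z^*\|\le\big(2\kappa M\|z-z^*\|\big)^2.
\]

To start the iteration, note that $\|z^*\|\le\kappa\|T^p(0)\|\le\kappa\|p(u)\|$. If $\|T^p(0)\|\le1/(4\kappa^2M)$, start at zero. Otherwise use Lemma \ref{lem:ell} to reach this residual, at the cost given by the first term. In both cases $2\kappa M\|z-z^*\|\le1/2$. After $k$ steps this quantity is at most $2^{-2^k}$. The point $x=p(u-Vz)$ satisfies $\|x-x^*\|\le2\|z-z^*\|$, which completes the proof.
\end{proof}

\section{The worst case of the SSN method for (\ref{eq:sub})}\label{sec:ssn}
In this section we show that the solver of \cite{SWYY} has no comparable guarantee. For $\theta=\|\cdot\|_1$, it chooses $0<\alpha<\lambda_{\min}(B)$ and minimizes the dual function
\[
\Lambda(\lambda)=\frac12(\lambda-g)^\top(B-\alpha I)^{-1}(\lambda-g)+\frac1{2\alpha}\sum_{i=1}^d(|\lambda_i|-1)_+^2
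\]
by SSN steps with a line search. An iterate $\lambda^k$ supplies two estimates of $x^*$:
\[
x^k=(B-\alpha I)^{-1}(\lambda^k-g),\qquad\tilde x^k=\prox_{\theta/\alpha}(-\lambda^k/\alpha).
\]
We allow any nonnegative step sizes that do not increase $\Lambda$. This includes the exact, Armijo and Wolfe line searches.

\begin{theorem}\label{thm:ssn}
Let $d\ge4$ and $\|\lambda^0\|_\infty\le1/2$. There are a vector $g$ and an L-BFGS matrix $B$, with memory two and condition number $2000d^3$, for which the following holds. For every $\alpha\in(0,\lambda_{\min}(B))$, all step sizes as above, and every $k\le d/4$,
\[
\min\big\{\|x^k-x^*\|,\ \|\tilde x^k-x^*\|\big\}\ge\frac{\|x^*\|}{210}>0.
\]
\end{theorem}
\begin{proof}
Let $\mu=1/(2000d^3)$, and let $\mathbf e_i$ be the standard basis vectors. The pairs $(\mathbf e_d,\mu\mathbf e_d)$ and $(\mathbf e_1,\mathbf e_1)$, in this order, give $\sigma=1$ and $B=\operatorname{diag}(1,\dots,1,\mu)$. Set $g_d=\lambda_d^0$. For $i<d$, set
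\[
c_i=1-\lambda_i^0\in[\tfrac12,\tfrac32],\qquad\gamma_i=2+\frac id,\qquad g_i=\lambda_i^0+\gamma_ic_i.
\]
Then $x_d^*=0$, and $x_i^*=1-g_i\in[-3,-\frac12]$ for $i<d$.

Since $\alpha<\mu$, we have $\Lambda(\lambda^0)\le21d$. As $\Lambda$ does not increase, every iterate satisfies
\begin{equation}\label{eq:over}
\lambda_i^k-1\le\sqrt{42\alpha d}<\frac1{6d}.
\end{equation}

Call $i<d$ \emph{untouched} at time $k$ if $\lambda_i^0,\dots,\lambda_i^k$ are all less than $1$. We claim that the untouched coordinates have the form $\lambda_i^k=\lambda_i^0+t_k\gamma_ic_i$ for a common $t_k\ge0$. This holds with $t_0=0$. If it holds at time $k$, then an untouched $i$ has $t_k\gamma_i<1$ and $|\lambda_i^k|<1$. The Newton system is diagonal, so the $i$-th entry of the direction is $g_i-\lambda_i^k=(1-t_k)\gamma_ic_i$. A step of size $\rho$ therefore gives the same form at time $k+1$, with $t_{k+1}=t_k+\rho(1-t_k)$, for all $i$ untouched at time $k$.

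Suppose that two such coordinates $i<j$ reach or exceed $1$ in the same step. Then $t_{k+1}\gamma_i\ge1$, so
\[
\lambda_j^{k+1}-1=c_j(t_{k+1}\gamma_j-1)\ge\frac12\cdot\frac{\gamma_j-\gamma_i}{\gamma_i}\ge\frac1{6d},
\]
contrary to \eqref{eq:over}. So at most one coordinate is touched per step, in decreasing order of the index.

At time $k\le d/4$, all indices up to $j=d-1-k$ are thus untouched. For $i\le d/4$ we have $j-i\ge d/4$ and $t_k<1/\gamma_j$, whence
\[
1-\lambda_i^k=c_i(1-t_k\gamma_i)\ge\frac12\cdot\frac{\gamma_j-\gamma_i}{\gamma_j}\ge\frac1{24}.
\]
For these $i$, we have $\tilde x_i^k=0$ and $x_i^k\le\lambda_i^k-g_i\le x_i^*-\frac1{24}$. There are at least $d/8$ such indices. Both errors are therefore at least $\sqrt{d/8}/24$, while $\|x^*\|\le3\sqrt d$.
\end{proof}

On these instances the SSN solver takes $\Omega(d^2)$ operations to reach constant accuracy, and Algorithm \ref{alg} takes $O(d\log d)$ to reach the exact solution. The instances are diagonal and easy in themselves. The slowdown arises because one small eigenvalue forces a small $\alpha$ in every coordinate.

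\begin{remark}
The threshold $\bar\alpha$ of \cite[Proposition 5.1]{SWYY} is below $\lambda_{\min}(B)$ on these instances, so the choice of $\alpha$ made there is covered. In general it need not be below $\lambda_{\min}(B)$. The single pair $s=(1,0)$, $y=(1,2)$ gives $\bar\alpha=5/6$ and $\lambda_{\min}(B)=5-\sqrt{20}<5/6$. Our results do not use that proposition.
\end{remark}

\section{Conclusions}\label{sec:con}
We have studied the worst-case cost of the subproblem in proximal limited-memory quasi-Newton methods. The findings are as follows.
\begin{itemize}
\item For separable piecewise linear-quadratic regularizers, the subproblem can be solved exactly in $O(m^4d\log(d\kappa))$ operations. This extends the $O(d\log d)$ bound for rank one to every memory size, at a cost polynomial in $m$ and $\log\kappa$.
\item The bound needs no nondegeneracy. It also gives a uniform doubly logarithmic dependence on the accuracy for piecewise smooth proximal maps.
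\item The dual SSN solver can need a number of iterations proportional to the dimension.
\end{itemize}
We have not obtained a bound that is both polynomial in $m$ and free of $\kappa$, and Proposition \ref{prop:lp} shows what that would involve. It also remains open whether the factor $m^4$ can be lowered to the $m^2$ of a single Newton iteration.

{\small
\begin{thebibliography}{99}
\bibitem{AB} H. Avron and C. Boutsidis, Faster subset selection for matrices and applications, \emph{SIAM J. Matrix Anal. Appl.} 34 (2013).
\bibitem{BF} S. Becker and J. Fadili, A quasi-Newton proximal splitting method, \emph{Advances in Neural Information Processing Systems} 25 (2012).
\bibitem{BFO} S. Becker, J. Fadili and P. Ochs, On quasi-Newton forward-backward splitting: proximal calculus and convergence, \emph{SIAM J. Optim.} 29 (2019).
\bibitem{BNS} R. H. Byrd, J. Nocedal and R. B. Schnabel, Representations of quasi-Newton matrices and their use in limited memory methods, \emph{Math. Program.} 63 (1994).
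\bibitem{Cla} K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, \emph{J. ACM} 42 (1995).
\bibitem{DHR} J. A. De Loera, J. Haddock and L. Rademacher, The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential, \emph{SIAM J. Comput.} 49 (2020).
\bibitem{FG} M. P. Friedlander and G. Goh, Efficient evaluation of scaled proximal operators, \emph{Electron. Trans. Numer. Anal.} 46 (2017).
\bibitem{GKMV} J. Gillenwater, A. Kulesza, Z. Mariet and S. Vassilvitskii, A tree-based method for fast repeated sampling of determinantal point processes, \emph{Proc. ICML} (2019).
\bibitem{GS} F. Granot and J. Skorin-Kapov, Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm, \emph{Math. Program.} 46 (1990).
\bibitem{Gri} A. Griewank, On stable piecewise linearization and generalized algorithmic differentiation, \emph{Optim. Methods Softw.} 28 (2013).
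\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
\bibitem{HKS} Z. Huang, L. Khachiyan and K. Sikorski, Approximating fixed points of weakly contracting mappings, \emph{J. Complexity} 15 (1999).
\bibitem{LSS} J. D. Lee, Y. Sun and M. A. Saunders, Proximal Newton-type methods for minimizing composite functions, \emph{SIAM J. Optim.} 24 (2014).
\bibitem{LY} X. Li and Y.-x. Yuan, A decomposed bilevel search for variable-metric proximal gradient methods, arXiv:2608.25557 (2026).
\bibitem{LM} P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, \emph{SIAM J. Numer. Anal.} 16 (1979).
\bibitem{Meg} N. Megiddo, Linear programming in linear time when the dimension is fixed, \emph{J. ACM} 31 (1984).
\bibitem{MT} N. Megiddo and A. Tamir, Linear time algorithms for some separable quadratic programming problems, \emph{Oper. Res. Lett.} 13 (1993).
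\bibitem{Rob} S. M. Robinson, Newton's method for a class of nonsmooth functions, \emph{Set-Valued Anal.} 2 (1994).
\bibitem{RJBC} N. Rummel, T. Jensen, S. Becker and E. Corona, A bifidelity proximal quasi-Newton method for dense rigid body suspension collision resolution, arXiv:2604.10089 (2026).
\bibitem{SWYY} Y. Song, Z. Wang, X. Yuan and H. Yue, A single-loop stochastic proximal quasi-Newton method for large-scale nonsmooth convex optimization, arXiv:2409.16971 (2024).
\bibitem{Tar} \'E. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, \emph{Oper. Res.} 34 (1986).
\bibitem{ZHT} R. Zhao, W. B. Haskell and V. Y. F. Tan, Stochastic L-BFGS: improved convergence rates and practical acceleration strategies, \emph{IEEE Trans. Signal Process.} 66 (2018); arXiv:1704.00116.
\end{thebibliography}
}

\end{document}
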